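# A One-Lemma Proof of the Loss-Reduction Bound in Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device selection in federated meta-learning (FML) can be guided by a theorem of Yue *et al.*, which bounds the expected loss reduction in a round by a sum of per-device terms. Its proof rests on three separate estimates, for smoothness, sampling error, and device dissimilarity. We obtain all three from one identity, after which the bound follows by integrating along a segment. The printed statement contains a misplaced square root and is false for large dissimilarity. We prove the bound with the best possible dissimilarity coefficient, which implies the printed inequality for exactly those network sizes and dissimilarity levels at which it is valid. The same lemma handles several local steps without a drift recursion.

## I. Introduction

In FML, devices jointly train an initial model that each of them later adapts by a gradient step [1], [2]. When only a few devices can upload in a round, the server needs to know whose updates will help most. The main theorem of Yue *et al.* [3, Theorem 1] addresses this question with a lower bound on the one-round loss reduction. Their selection algorithm NUFM and their resource allocation method are both built on it.

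The difficulty is that a stochastic meta-gradient is a random matrix times a random gradient evaluated at a random point. The proof in [3] expands this product three times: to change the point, to remove the sampling noise, and to change the device. It then applies the descent lemma, splits the global gradient into three parts, and estimates the two error terms separately.

We make all three changes at once. The stochastic meta-gradient of device $i$ at one point is compared directly with the exact meta-gradient of device $j$ at another. The comparison holds for every outcome of the sampling, so the whole descent argument is deterministic until its last line.

The results are as follows.

- We prove the loss-reduction bound from a single lemma, with the assumptions, smoothness constant, and variance constant of [3], and with no restriction on the stepsizes. The complete proof is in Appendices A and B and uses only elementary calculus and probability.
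- We correct the dissimilarity coefficient. For $n$ devices and dissimilarity constant $\Gamma$, the printed coefficient is $\sqrt\Gamma$, while the argument in [3] supports $\Gamma$. We obtain $(1-1/n)\Gamma$ and show that nothing smaller is valid.
- We extend the proof to several local steps. We also show that the independence of selection and sampling, used implicitly in [3], cannot be dropped.

Section II discusses earlier work, and Section III fixes the setting. Section IV contains the main result, Section V the multi-step extension, and Section VI the counterexamples. Section VII concludes.

## II. Related Work

Finn *et al.* [1] introduce model-agnostic meta-learning, and Fallah *et al.* [4] analyze it for non-convex losses. The federated analysis of Fallah *et al.* [2] sets up the three lemmas on smoothness, estimation error, and similarity. Yue *et al.* [3] adapt these lemmas to device selection, in the spirit of the one-round bounds of Nguyen *et al.* [5] for federated learning. The proof in [3] is the closest to ours and the only earlier proof of this bound that we know. More recently, Beikmohammadi *et al.* [6] shorten parts of the analysis of [2] for reinforcement learning. They keep separate smoothness and estimator lemmas and use almost surely bounded estimators, which are not available here.

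Our individual tools are standard. Adding and subtracting terms in the meta-gradient product comes from [2]–[4]. A variance bound with one term per batch appears in [6], as does a pathwise bound on the movement of a local model. Describing an inexact gradient by one inequality valid at all comparison points is the viewpoint of Devolder *et al.* [7]. What we add is the joint comparison of Lemma 1, which replaces the three lemmas without loss in their constants.

## III. Preliminaries and Assumptions

The setting is that of [3]. Vectors carry the Euclidean norm and matrices the spectral norm.

### A. Federated Meta-Learning Problem

Let $\mathcal N$ be a set of $n$ devices. Device $i$ has expected loss $f_i(\theta)=\mathbb E_{\xi\sim P_i}[\ell_i(\theta;\xi)]$, where $\theta\in\mathbb R^d$ and $\xi$ is a labeled sample. For a stepsize $\alpha\ge0$, the objective is

$$
F(\theta)=\frac1n\sum_{i\in\mathcal N}F_i(\theta),\qquad F_i(\theta)=f_i\big(\theta-\alpha\nabla f_i(\theta)\big).
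$$

With $J_i(\theta)=I-\alpha\nabla^2f_i(\theta)$, the chain rule gives

$$
\nabla F_i(\theta)=J_i(\theta)\,\nabla f_i\big(\theta-\alpha\nabla f_i(\theta)\big).\tag{1}
$$

### B. Standard Algorithm

A batch $\mathcal D$ of device $i$ consists of independent samples from $P_i$. The batch averages of $\nabla\ell_i$ and $\nabla^2\ell_i$ are written $\tilde\nabla f_i(\theta,\mathcal D)$ and $\tilde\nabla^2f_i(\theta,\mathcal D)$. As in [3], they are unbiased. From independent batches $\mathcal D_i,\mathcal D_i',\mathcal D_i''$ of sizes $D_i,D_i',D_i''$, the device forms

$$
\tilde\nabla F_i(\theta)=\big(I-\alpha\tilde\nabla^2f_i(\theta,\mathcal D_i'')\big)\,\tilde\nabla f_i\big(\theta-\alpha\tilde\nabla f_i(\theta,\mathcal D_i),\mathcal D_i'\big).\tag{2}
$$

Round $k$ starts from a model $\theta^k$ and a set $\mathcal N_k$ of $n_k\ge1$ selected devices. We abbreviate $\frac1{n_k}\sum_{i\in\mathcal N_k}$ to $\operatorname{avg}_i$.

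- *Local update:* Starting at $\theta_i^{k,0}=\theta^k$, device $i$ computes $\theta_i^{k,t+1}=\theta_i^{k,t}-\beta\tilde\nabla F_i(\theta_i^{k,t})$ for $0\le t<\tau$, where $\beta>0$.
- *Global aggregation:* The server sets $\theta^{k+1}=\operatorname{avg}_i\theta_i^{k,\tau}$.

The set $\mathcal N_k$ may have any distribution and may depend on the past. Selection precedes sampling, so the batches of each step are *fresh*: they are independent of $\theta^k$, $\mathcal N_k$, and the earlier batches, taken jointly.

### C. Assumptions

The following are required for all $i,j\in\mathcal N$ and all $\theta$. Device-dependent constants are replaced by their maxima, as in [3].

**Assumption 1 (Smoothness).** Each $f_i$ is $C^2$, its gradient is $L$-Lipschitz, and $\|\nabla f_i(\theta)\|\le\zeta$.

**Assumption 2 (Lipschitz Hessian).** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 3 (Bounded Variance).** For $\xi\sim P_i$,

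$$
\mathbb E\|\nabla\ell_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma_G^2,\qquad
\mathbb E\|\nabla^2\ell_i(\theta;\xi)-\nabla^2f_i(\theta)\|^2\le\sigma_H^2.
$$

**Assumption 4 (Similarity).** $\|\nabla f_i(\theta)-\nabla f_j(\theta)\|\le\gamma_G$ and $\|\nabla^2f_i(\theta)-\nabla^2f_j(\theta)\|\le\gamma_H$.

## IV. One-Round Loss Reduction

### A. Device Contribution Bound

Put $a=1+\alpha L$. The constants of [3] are

$$
L_F=a^2L+\alpha\rho\zeta,\qquad \Gamma=a^2\gamma_G+\alpha\zeta\gamma_H,
$$

$$
\sigma_{F_i}^2=6\sigma_G^2\Big(a^2+\frac{\alpha^2\sigma_H^2}{D_i''}\Big)\Big(\frac1{D_i'}+\frac{\alpha^2L^2}{D_i}\Big)+\frac{3\alpha^2\zeta^2\sigma_H^2}{D_i''}.
$$

We also write $\Gamma_n=(1-1/n)\Gamma$. One lemma precedes the main result.

**Lemma 1.** *Under Assumptions 1–4, fix $i$ and $\theta$. There is a random variable $\varepsilon_i\ge0$, determined by $\theta$ and the batches in (2), such that $\mathbb E[\varepsilon_i^2]\le\sigma_{F_i}^2$ and, for every outcome and every $x\in\mathbb R^d$,*

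$$
\|\tilde\nabla F_i(\theta)-\nabla F(x)\|\le L_F\|x-\theta\|+\Gamma_n+\varepsilon_i.\tag{3}
$$

*Sketch of Proof.* Subtract $\nabla F_j(x)$ from (2), apply the triangle inequality, and average over $j$. Appendix A gives the full proof. ∎

Since (3) holds for all $x$ simultaneously, $x$ may depend on the batches. In particular, it may run along the segment from $\theta^k$ to $\theta^{k+1}$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\tau=1$, and write $g_i=\tilde\nabla F_i(\theta^k)$. With $\varepsilon_i$ taken at $\theta^k$, every outcome and every selected set satisfy*

$$
F(\theta^k)-F(\theta^{k+1})\ge\beta\operatorname{avg}_i\Big(\big(1-\tfrac{L_F\beta}2\big)\|g_i\|^2-(\Gamma_n+\varepsilon_i)\|g_i\|\Big).\tag{4}
$$

*For fresh batches and every $\kappa\ge\Gamma_n$, it follows that*

$$
\mathbb E\big[F(\theta^k)-F(\theta^{k+1})\big]\ge\beta\,\mathbb E\Big[\operatorname{avg}_i\Big(\big(1-\tfrac{L_F\beta}2\big)\|g_i\|^2-(\kappa+\sigma_{F_i})\sqrt{\mathbb E\big[\|g_i\|^2\mid\mathcal N_k\big]}\Big)\Big].\tag{5}
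$$

*Sketch of Proof.* Integrating $\nabla F$ along the segment and using (3) gives (4). The conditional Cauchy–Schwarz inequality gives (5). Appendix B gives the full proof. ∎

### B. Comparison with the Original Statement

Theorem 1 of [3] is (5) with $\kappa=\sqrt\Gamma$. The square root comes from a slip in its proof. Lemma 3 of [3] bounds $\|\nabla F_i-\nabla F_j\|$ by $\Gamma$, and the same $\Gamma$ is then used to bound the *square* of this norm. With that step repaired, the argument gives $\kappa=\Gamma$.

Our Theorem 1 always contains the repaired statement, because $\Gamma\ge\Gamma_n$. It contains the printed statement whenever $\sqrt\Gamma\ge\Gamma_n$, that is, when

$$
n=1\quad\text{or}\quad\Gamma\le\Big(\frac n{n-1}\Big)^2.\tag{6}
$$

For every other pair $(n,\Gamma)$, Proposition 1 below gives a counterexample to the printed statement.

## V. Extension to Multiple Local Steps

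For $\tau>1$, the proof in [3] introduces virtual averaged models and solves a recursion for the distance of the local models from them. Lemma 1 makes both unnecessary, since its two points need not coincide.

**Corollary 1.** *Let Assumptions 1–4 hold with fresh batches, and write $g_i^t=\tilde\nabla F_i(\theta_i^{k,t})$. For every $\tau\ge1$,*

$$
\begin{aligned}
\mathbb E\big[F(\theta^k)-F(\theta^{k+1})\big]\ge\beta\,\mathbb E\Big[\operatorname{avg}_i\sum_{t=0}^{\tau-1}\Big(&\big(1-(\tau-\tfrac12)L_F\beta\big)\|g_i^t\|^2\\
&-(\Gamma_n+\sigma_{F_i})\sqrt{\mathbb E\big[\|g_i^t\|^2\mid\mathcal N_k\big]}\Big)\Big].
\end{aligned}
$$

*Sketch of Proof.* Use the same segment, and bound the displacement of each local model by the length of its path. Appendix C gives the full proof. ∎

For $(2\tau-1)L_F\beta\le1$, the coefficient of $\|g_i^t\|^2$ is at least $1/2$. This gives the form of [3, Corollary 1] with its constant $\lambda_1$ replaced by $\Gamma_n$, so no drift term remains. That corollary is stated for $L_F\beta<1$, but its proof uses $10\tau L_F\beta<1$. Our range contains the latter, and we make no claim about the rest of the stated range.

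## VI. Counterexamples

### A. Effect of Dissimilarity

**Proposition 1.** *For every $n\ge2$, $\Gamma>0$, and $\kappa<\Gamma_n$, some instance satisfying Assumptions 1–4 with fresh batches violates (5).*

*Proof.* Take $d=1$ and noiseless losses $f_j(\theta)=c_j\theta$, with $c_1=\Gamma_n$ and $c_j=-\Gamma/n$ for $j\ne1$. The assumptions hold with $\zeta=\gamma_G=\Gamma$ and $L=\rho=\gamma_H=\sigma_G=\sigma_H=0$. Since $F_j(\theta)=c_j\theta-\alpha c_j^2$ and $\sum_jc_j=0$, the function $F$ is constant. For $\mathcal N_k=\{1\}$, inequality (5) reads $0\ge\beta\Gamma_n(\Gamma_n-\kappa)$, which is false. ∎

For example, two devices with slopes $\pm8$ have $\Gamma=16$, and the printed bound asserts $0\ge32\beta$. By symmetry, this failure also occurs under uniform selection.

### B. Effect of Selecting After Sampling

The proof in [3] applies its variance bound conditionally on $\mathcal N_k$, which is where it uses freshness.

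**Proposition 2.** *If $\mathcal N_k$ may depend on the current batches, then (5) can fail with $\kappa=\Gamma=0$.*

*Proof.* Take $d=1$, $M>\sqrt6$, and $\ell_i(\theta;\xi)=\xi\theta$, where $\xi=\pm M$ with probability $1/(2M^2)$ each and $\xi=0$ otherwise. Use batches of size one, independent across devices. Then $F=0$, and we may take $L_F=\Gamma=0$ and $\sigma_{F_i}=\sqrt6$. The $g_i$ are independent copies of $\xi$.

Select one device with the largest $|g_i|$. Its gradient has second moment $m=M^2\big(1-(1-M^{-2})^n\big)$. By Jensen's inequality, the right side of (5) is at least $\beta(m-\sqrt{6m})$. This is positive for large $n$, while the left side is zero. ∎

NUFM itself selects after sampling, so (5) does not automatically apply to it. The pathwise bound (4) does.

## VII. Conclusion

The loss-reduction bound of [3], with its dissimilarity coefficient corrected to the optimal value, follows from one comparison of meta-gradients and one integration. The argument also covers several local steps. Since (4) holds for every selection rule, it is a natural starting point for a convergence analysis of NUFM.

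## Appendix A: Proof of Lemma 1

Let $y=\theta-\alpha\tilde\nabla f_i(\theta,\mathcal D_i)$ and $w=\tilde\nabla f_i(y,\mathcal D_i')$. Each batch contributes one error vector:

$$
e=\tilde\nabla f_i(\theta,\mathcal D_i)-\nabla f_i(\theta),\qquad
e'=w-\nabla f_i(y),\qquad
e''=\big(\tilde\nabla^2f_i(\theta,\mathcal D_i'')-\nabla^2f_i(\theta)\big)w.
$$

Define $\varepsilon_i=a\alpha L\|e\|+a\|e'\|+\alpha\|e''\|$.

Given $j$ and $x$, put $z=x-\alpha\nabla f_j(x)$ and $r=\|x-\theta\|$. By (1) and (2), $\nabla F_j(x)=J_j(x)\nabla f_j(z)$ and $\tilde\nabla F_i(\theta)=J_i(\theta)w-\alpha e''$. Hence

$$
\tilde\nabla F_i(\theta)-\nabla F_j(x)=\big(J_i(\theta)-J_j(x)\big)\nabla f_i(y)+J_j(x)\big(\nabla f_i(y)-\nabla f_j(z)\big)+J_i(\theta)e'-\alpha e''.
$$

Both matrices $J_i(\theta)$ and $J_j(x)$ have norm at most $a$, and $\|y-z\|\le r+\alpha(Lr+\gamma_G+\|e\|)$. Assumptions 1, 2, and 4 therefore give

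$$
\begin{aligned}
\|\tilde\nabla F_i(\theta)-\nabla F_j(x)\|
&\le\alpha\zeta(\rho r+\gamma_H)+a\big(\gamma_G+L(ar+\alpha\gamma_G+\alpha\|e\|)\big)+a\|e'\|+\alpha\|e''\|\\
&=L_Fr+\Gamma+\varepsilon_i.
\end{aligned}
$$

For $j=i$, the terms containing $\gamma_G$ and $\gamma_H$ are absent. Averaging over $j\in\mathcal N$ proves (3).

Now reveal the batches in the order $\mathcal D_i,\mathcal D_i',\mathcal D_i''$. Given the earlier batches, each of $e,e',e''$ is an average of independent centered vectors. By Assumption 3, their conditional second moments are at most $\sigma_G^2/D_i$, $\sigma_G^2/D_i'$, and $\sigma_H^2\|w\|^2/D_i''$, respectively. Since $w=\nabla f_i(y)+e'$ with $e'$ centered given $y$, we also have $\mathbb E\|w\|^2\le\zeta^2+\sigma_G^2/D_i'$. The square of a sum of three numbers is at most three times the sum of their squares, so

$$
\mathbb E[\varepsilon_i^2]\le3a^2\sigma_G^2\Big(\frac{\alpha^2L^2}{D_i}+\frac1{D_i'}\Big)+\frac{3\alpha^2\sigma_H^2}{D_i''}\Big(\zeta^2+\frac{\sigma_G^2}{D_i'}\Big)\le\sigma_{F_i}^2.\qquad∎
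$$

## Appendix B: Proof of Theorem 1

Let $\bar g=\operatorname{avg}_ig_i$ and $x_s=\theta^k-s\beta\bar g$, so that $x_0=\theta^k$ and $x_1=\theta^{k+1}$. By the fundamental theorem of calculus and (3),

$$
\begin{aligned}
F(\theta^k)-F(\theta^{k+1})
&=\beta\operatorname{avg}_i\int_0^1\Big(\|g_i\|^2-\big\langle g_i-\nabla F(x_s),\,g_i\big\rangle\Big)\,ds\\
&\ge\beta\operatorname{avg}_i\Big(\|g_i\|^2-\big(\tfrac{L_F\beta}2\|\bar g\|+\Gamma_n+\varepsilon_i\big)\|g_i\|\Big).
\end{aligned}
$$

This proves (4), because $\|\bar g\|\operatorname{avg}_i\|g_i\|\le(\operatorname{avg}_i\|g_i\|)^2\le\operatorname{avg}_i\|g_i\|^2$.

For fresh batches, Lemma 1 gives $\mathbb E[\varepsilon_i^2\mid\theta^k,\mathcal N_k]\le\sigma_{F_i}^2$. The conditional Cauchy–Schwarz inequality then yields

$$
\mathbb E\big[(\Gamma_n+\varepsilon_i)\|g_i\|\mid\mathcal N_k\big]\le(\Gamma_n+\sigma_{F_i})\sqrt{\mathbb E\big[\|g_i\|^2\mid\mathcal N_k\big]}.\tag{7}
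$$

Taking expectations in (4) proves (5). All expectations are finite, since $\|g_i\|\le a\zeta+\varepsilon_i$ and $\|\nabla F\|\le a\zeta$. ∎

## Appendix C: Proof of Corollary 1

Put $\bar g=\operatorname{avg}_i\sum_tg_i^t$, $S_i=\sum_t\|g_i^t\|$, and $Q_i=\sum_t\|g_i^t\|^2$. The segment $x_s=\theta^k-s\beta\bar g$ again joins $\theta^k$ to $\theta^{k+1}$, and

$$
\|x_s-\theta_i^{k,t}\|\le s\beta\|\bar g\|+\beta\sum_{t'<t}\|g_i^{t'}\|.
$$

Apply Lemma 1 at $\theta_i^{k,t}$, call its error variable $\varepsilon_i^t$, and integrate as in Appendix B. The products $\|g_i^{t'}\|\|g_i^t\|$ over all pairs $t'<t$ sum to $(S_i^2-Q_i)/2$, so

$$
F(\theta^k)-F(\theta^{k+1})\ge\beta\operatorname{avg}_i\Big(Q_i-\tfrac{L_F\beta}2\big(\|\bar g\|S_i+S_i^2-Q_i\big)-\sum_t(\Gamma_n+\varepsilon_i^t)\|g_i^t\|\Big).
$$

We have $\|\bar g\|\operatorname{avg}_iS_i\le\operatorname{avg}_iS_i^2$ and $S_i^2\le\tau Q_i$. Thus

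$$
\operatorname{avg}_i\big(\|\bar g\|S_i+S_i^2-Q_i\big)\le(2\tau-1)\operatorname{avg}_iQ_i.
$$

The batches of step $t$ are independent of $(\theta_i^{k,t},\mathcal N_k)$, so (7) holds for each pair $(g_i^t,\varepsilon_i^t)$. Taking expectations gives the claim. ∎
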